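# A Short Proof of the Majorization Criterion for Identifiability of Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional variances can reveal causal directions that conditional independences leave open. Dallakyan and Ni state that the directed acyclic graph (DAG) of an additive noise model is identified whenever its error variances are weakly majorized by the conditional variances along every ordering. Read literally, this statement is false. Their argument relies on two unstated conditions: the absence of ties and a positive density. We show that neither can be dropped, and under these two conditions we prove the theorem in a few lines, using only the antisymmetry of majorization and Fubini's theorem. Ties occur only for a null set of error variances, and in the Gaussian case their absence is necessary as well as sufficient. We also disprove the companion claim that Park's conditions imply weak majorization, and prove a lexicographic substitute.

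## 1. Introduction

A central question in causal inference is whether the distribution of the observed variables determines the graph that generated them. Under faithfulness, conditional independences determine a DAG up to Markov equivalence (Spirtes et al., 2000; Chickering, 2002). Orienting the remaining edges takes further restrictions, such as non-Gaussian errors (Shimizu et al., 2006) or nonlinear mechanisms in an additive noise model, or ANM (Hoyer et al., 2008; Peters et al., 2014).

Another line of work restricts variances. Peters & Bühlmann (2014) treat linear Gaussian structural equation models (SEMs) with equal error variances. Ghoshal & Honorio (2018), Chen et al. (2019), Park (2020) and Gao et al. (2020) first recover an ordering from conditional variances and then select parents. Aragam et al. (2019) study DAGs that minimize the total residual variance. Chang & Kim (2025) use majorization to identify that minimizer in Gaussian models with weakly increasing error variances.

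Dallakyan & Ni (2024), henceforth DN, propose a weak majorization criterion for general ANMs. The proof of their identifiability theorem (DN, Theorem 3.2) deletes the common sinks of two candidate graphs and partitions the neighbors of a remaining sink. It then finds a reversed edge through Proposition 29 of Peters et al. (2014), conditions down to two variables, and invokes a theorem on Schur-convex functions. All references to DN are to the arXiv text of April 2024; we have not compared it with the proceedings version.

In this paper, we correct the statement of that theorem and prove it without any of those steps. We apply the criterion of each candidate graph to the ordering of the other. The two graphs then share an ordering, and hence share their regression functions. **Appendices A and B contain the entire proof.** The other results show that the correction is unavoidable and examine DN's comparison with Park's conditions.

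Two ingredients are borrowed. The plan of finding an ordering first comes from the works above, and DN use it in their algorithm. Lemma 2.1 is an additive-noise form of the classical fact that a positive distribution has one minimal DAG per ordering (Pearl, 1988).

## 2. Preliminaries

Let $G$ be a DAG on $[p]=\{1,\dots,p\}$. We write $\mathrm{Pa}(j)$, $\mathrm{An}(j)$, $\mathrm{De}(j)$ and $\mathrm{Nd}(j)$ for the parents, ancestors, descendants and non-descendants of $j$. None of these sets contains $j$. An ordering $\rho=(\rho(1),\dots,\rho(p))$ is **topological** if every node comes after its parents.

A square-integrable random vector $X$ with distribution $P$ follows an ANM with DAG $G$ if

$$X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j,\qquad j\in[p],\tag{1}$$

where the $f_j$ are Borel functions and the errors are independent, with mean zero and variances $\sigma_j^2$. Since $X_{\mathrm{Nd}(j)}$ is a function of the other errors, it is independent of $\varepsilon_j$. In particular, $P$ is Markov with respect to $G$: given its parents, each variable is independent of its non-descendants.

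As in DN, all models are assumed **causally minimal**, meaning that $P$ is not Markov with respect to a proper subgraph of $G$. We call $P$ **positive** if it has a strictly positive density with respect to a product $\mu$ of $\sigma$-finite measures. This holds, for example, when every error has a positive Lebesgue density.

The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $P$ be positive. If $f_j(X_{\mathrm{Pa}(j)})=g(X_S)$ almost surely for some Borel function $g$, then $\mathrm{Pa}(j)\subseteq S$.*

Put $v(j\mid S)=E[\operatorname{var}(X_j\mid X_S)]$, which cannot increase when $S$ grows. For $S\subseteq \mathrm{Nd}(j)$, independence gives

$$v(j\mid S)=\sigma_j^2+E\big[\operatorname{var}\big(f_j(X_{\mathrm{Pa}(j)})\mid X_S\big)\big]\ \ge\ \sigma_j^2.\tag{2}$$

Equality holds when $\mathrm{Pa}(j)\subseteq S$. For positive $P$, Lemma 2.1 shows that it holds only then.

### 2.1. Majorization

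Let $x_{[1]}\ge\dots\ge x_{[p]}$ be the sorted entries of $x\in\mathbb R^p$. We say that $y$ **weakly majorizes** $x$, written $x\prec_w y$, if

$$\sum_{i\le m}x_{[i]}\le\sum_{i\le m}y_{[i]},\qquad m=1,\dots,p.$$

If both $x\prec_w y$ and $y\prec_w x$, all these partial sums agree, so $y$ is a rearrangement of $x$. The main proof needs no other property of majorization.

## 3. Identifiability via Majorization

For an ordering $\rho$, define

$$y_\rho=\big(v(\rho(m)\mid\{\rho(1),\dots,\rho(m-1)\})\big)_{m=1}^p.$$

This vector depends only on $P$ and $\rho$. Let $x=(\sigma_1^2,\dots,\sigma_p^2)$. By (2), $y_\rho$ is a rearrangement of $x$ whenever $\rho$ is topological. DN's criterion is the following.

**Assumption 1.** For every ordering $\rho$, $x\prec_w y_\rho$.

We say that $G$ is **identified** if every ANM that generates $P$ and satisfies Assumption 1 has DAG $G$. This is the meaning used in DN's proof, and their Theorem 3.2 asserts that Assumption 1 alone suffices.

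A bivariate example shows what goes wrong. Take Gaussian errors and

$$X_1=\varepsilon_1,\qquad X_2=-\tfrac12X_1+\varepsilon_2,\qquad(\sigma_1^2,\sigma_2^2)=(4,3).$$

These are the first two equations of the example in DN's Appendix D. Both variables have variance $4$, so $(X_1,X_2)$ and $(X_2,X_1)$ have the same distribution, and both orderings give the vector $(4,3)$. Thus $1\to2$ and $2\to1$ both generate $P$ and satisfy Assumption 1.

Call a non-topological ordering $\rho$ a **tie** if $y_\rho$ is a rearrangement of $x$. The corrected theorem is proved in Appendix B.

**Theorem 3.1.** *If Assumption 1 holds, there are no ties, and $P$ is positive, then $G$ is identified.*

The competing model is not required to be free of ties.

*Remark.* DN's argument already relies on both added conditions. It passes from $x\prec_w y$ to a strict inequality between Euclidean norms (DN, Theorem 2.4), which overlooks rearrangements. Positivity is a hypothesis of the result it takes from Peters et al. (2014); see also Peters (2015). That argument also applies Assumption 1 to a conditional bivariate distribution, a step that is not justified there and is not needed here.

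The next proposition, proved in Appendix C, compares Theorem 3.1 with the printed statement.

**Proposition 3.2.**

a. *Fix $G$, the functions $f_j$, and independent variables $\eta_j$ with mean zero and variance one. Put $\varepsilon_j=\sigma_j\eta_j$. The vectors $\sigma\in(0,\infty)^p$ that give a causally minimal ANM with positive $P$ and a tie form a Lebesgue null set.*

b. *If $P$ is a nondegenerate Gaussian distribution and Assumption 1 holds, then $G$ is identified if and only if there are no ties.*

c. *Theorem 3.1 is false if positivity is omitted.*

For positive distributions, DN's theorem therefore holds as printed for almost all error variances.

## 4. Weak majorization and earlier conditions

Label the nodes so that $(1,\dots,p)$ is topological. By the law of total variance, the conditions of Park (2020) take the following form.

**Assumption 2.** For every $j$, every $k\in\mathrm{De}(j)$ and every $l\in\mathrm{An}(j)$:

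a. $\sigma_j^2<v(k\mid[j-1])$;

b. $\sigma_j^2>v(l\mid[j]\setminus\{l\})$.

DN's Theorem 4.1 asserts that Assumption 2 implies Assumption 1, and the review by Ni (2026) also describes the criterion as encompassing earlier conditions. Appendix D shows that the implication is false.

**Proposition 4.1.** *Assumption 2 does not imply Assumption 1. The implication fails for a bivariate linear SEM with a positive density, and for a linear Gaussian chain on four nodes.*

DN display condition (b) with $[j-1]$ in place of $[j]$, although their proof uses $[j]$. The bivariate example satisfies both versions.

A weaker comparison recovers part of the intended unification. Write $x<_{\mathrm{lex}}y$ if the sorted vectors differ and $x_{[m]}<y_{[m]}$ at the first index where they do. This is the order used to define the nucleolus (Schmeidler, 1969). Consider the condition

$$x<_{\mathrm{lex}}y_\rho\quad\text{for every non-topological ordering }\rho.\tag{3}$$

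**Theorem 4.2.** *Let $P$ be positive.*

a. *Two ANMs that generate $P$ and satisfy (3) have the same DAG.*

b. *If Assumption 1 holds without ties, then (3) holds.*

c. *If Assumption 2(a) holds along every topological ordering, then (3) holds.*

The proof is in Appendix E, which also shows that one topological ordering is not enough in part (c). By (2), part (c) covers every positive ANM whose error variances do not decrease along edges, including the case of equal variances.

## 5. Conclusion and Discussion

Once ties are excluded, weak majorization determines the topological orderings because it is antisymmetric up to rearrangement. Causal minimality and positivity then determine the edges. The criterion does not contain Park's conditions. The lexicographic condition (3) contains both the corrected criterion and Park's forward condition imposed along every topological ordering. These results concern the population distribution, and we make no claim about DN's algorithm or estimators.

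## A. Proof of Lemma 2.1

Suppose that $i\in\mathrm{Pa}(j)\setminus S$, and regard $f_j$ and $g$ as functions on $\mathbb R^p$. By positivity, $f_j=g$ holds $\mu$-almost everywhere. By Fubini's theorem, there is a value $t$ of the $i$th coordinate at which this equality holds for almost all values of the other coordinates.

Let $h$ be $f_j$ with its $i$th argument fixed at $t$. Neither $h$ nor $g$ involves coordinate $i$, so $h=g=f_j$ almost everywhere. Replacing $f_j$ by $h$ in (1) shows that $P$ is Markov with respect to $G$ without the edge $i\to j$. This contradicts causal minimality. ∎

## B. Proof of Theorem 3.1

Let a second ANM generate $P$ and satisfy Assumption 1. Denote its DAG by $G'$, its parent sets by $\mathrm{Pa}'(j)$ and its functions by $f_j'$. Let $\rho$ be a topological ordering of $G'$.

**Step 1: a common ordering.** Assumption 1 for $G$ gives $x\prec_w y_\rho$. Assumption 1 for $G'$, applied to a topological ordering of $G$, gives $y_\rho\prec_w x$. Hence $y_\rho$ is a rearrangement of $x$. Since there are no ties, $\rho$ is topological for $G$ as well.

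**Step 2: common parents.** Let $S$ be the set of nodes before $j$ in $\rho$. In either model, $S$ contains the parents of $j$ and none of its descendants, so

$$f_j(X_{\mathrm{Pa}(j)})=E[X_j\mid X_S]=f'_j(X_{\mathrm{Pa}'(j)})\quad\text{almost surely.}$$

Lemma 2.1 gives $\mathrm{Pa}(j)\subseteq\mathrm{Pa}'(j)$ for every $j$. Thus $G$ is a subgraph of $G'$, and causal minimality of $G'$ gives $G=G'$. ∎

*Remark.* Positivity enters only through Lemma 2.1 for $G$. If the model on $G$ is linear and its errors have Lebesgue densities, the lemma holds whatever their supports. Indeed, a failure would make one coordinate of $X$ a function of the others, although $X$ has a Lebesgue density. Theorem 3.1 therefore covers these models too.

## C. Proof of Proposition 3.2

**Proof of a.** Let $\rho$ be a tie. Let $k$ be the earliest node in $\rho$ that comes before one of its parents, and let $S$ be the set of nodes before $k$. Then $S$ is closed under taking parents and omits $k$, so $S\subseteq\mathrm{Nd}(k)$. By (2),

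$$v(k\mid S)=\sigma_k^2+c_{k,S}(\sigma),\qquad c_{k,S}(\sigma)=\inf_g E\big[(f_k(X_{\mathrm{Pa}(k)})-g(X_S))^2\big]>0.$$

Here we let $g$ range over a fixed countable, uniformly dense set of compactly supported continuous functions, or over the rational constants if $S$ is empty. Such a set is dense in $L^2$ of every Borel probability measure on $\mathbb R^S$. The infimum then defines a Borel function on all of $(0,\infty)^p$. It does not depend on $\sigma_k$, because $X_S$ and $X_{\mathrm{Pa}(k)}$ do not involve $\varepsilon_k$.

Since $\rho$ is a tie, $v(k\mid S)$ is an entry of $x$. It exceeds $\sigma_k^2$, so

$$\sigma_k^2=\sigma_j^2-c_{k,S}(\sigma)\quad\text{for some }j\ne k.$$

For fixed $(j,k,S)$, this equation defines a Borel set that meets each line parallel to the $k$th axis at most once. That set is null by Fubini's theorem, and there are finitely many triples. ∎

**Proof of b.** Sufficiency is Theorem 3.1. Conversely, let $\rho$ be a tie, and regress each variable on those before it in $\rho$. The residuals are uncorrelated and jointly Gaussian, hence independent. This gives a linear SEM for $P$ whose DAG $G'$ records the nonzero coefficients.

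This model is causally minimal. If $P$ were Markov with respect to a subgraph lacking an edge $i\to j$ of $G'$, the regression function of $X_j$ could be written without $X_i$. Then $X_i$ would be a function of the other variables, contradicting nondegeneracy.

The error variances of the new model are the entries of $y_\rho$, which rearrange $x$, so it satisfies Assumption 1. Finally, $G'\neq G$, because $\rho$ is topological for $G'$ but not for $G$. ∎

**Proof of c.** We adapt the idea of Example 1 in Peters (2015). Let the errors be independent and uniform on $\{-1,1\}$, and put

$$X_1=\varepsilon_1,\qquad X_2=2X_1+\varepsilon_2,\qquad X_3=2X_1+\varepsilon_3.$$

Since $X_1=\operatorname{sign}(X_2)$, we also have $X_3=2\operatorname{sign}(X_2)+\varepsilon_3$. So the fork $2\leftarrow1\to3$ and the chain $1\to2\to3$ both generate $P$, with $x=(1,1,1)$. Both are causally minimal, because deleting an edge would make two correlated variables independent.

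The two orderings that start with node 1 are topological for the fork and give $(1,1,1)$. Every other ordering has first entry $5$, which exceeds the sum of the entries of $x$. Hence both models satisfy Assumption 1, and the fork has no ties. ∎

## D. Proof of Proposition 4.1

**A bivariate model.** Let $R_1,R_2$ be uniform on $\{-1,1\}$ and let $Z_1,Z_2$ be standard Gaussian, all independent. For $\delta>0$, put

$$X_1=R_1+\delta Z_1,\qquad X_2=\tfrac12X_1+(2R_2+\delta Z_2).$$

The density is positive and $x=(1+\delta^2,\,4+\delta^2)$. Assumption 2 holds because

$$\operatorname{var}(X_2)\ge\sigma_2^2>\sigma_1^2\ge v(1\mid\{2\}).$$

At $\delta=0$, the four values $\pm2\pm\frac12$ of $X_2$ are distinct, so $X_1=g(X_2)$ for some bounded continuous $g$. With this $g$ fixed, dominated convergence gives

$$v(1\mid\{2\})\le E[(X_1-g(X_2))^2]\longrightarrow0\qquad(\delta\to0).$$

The sum of the entries of $y_{(2,1)}$ therefore tends to $17/4$, while that of $x$ tends to $5$. Assumption 1 fails for all small $\delta$.

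**A Gaussian chain.** Take Gaussian errors and

$$X_1=\varepsilon_1,\qquad X_j=X_{j-1}/\sqrt j+\varepsilon_j\quad(j=2,3,4),\qquad x=(4,4,3,3).$$

The values of $v(k\mid[j-1])$ below verify Assumption 2(a).

| $j$ | $\sigma_j^2$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 1 | 4 | 6 | 5 | 17/4 |
| 2 | 4 | | 13/3 | 49/12 |
| 3 | 3 | | | 15/4 |

For $l<j$, the $l$th diagonal entry of the precision matrix of $(X_1,\dots,X_j)$ gives

$$v(l\mid[j]\setminus\{l\})=\Big(\frac1{\sigma_l^2}+\frac1{(l+1)\sigma_{l+1}^2}\Big)^{-1}.$$

For $l=1,2,3$ this equals $8/3$, $36/13$ and $12/5$. All three values are below $3$, which verifies Assumption 2(b).

The reversed sequence is also a Markov chain. Computing the determinant of the covariance matrix of $(X_j,X_{j+1})$ in both orders gives

$$v(j\mid\{j+1\})=\sigma_{j+1}^2\,\frac{\operatorname{var}(X_j)}{\operatorname{var}(X_{j+1})}.$$

Hence

$$y_{(4,3,2,1)}=\Big(\frac{17}4,\ \frac{60}{17},\ \frac{18}5,\ \frac83\Big).$$

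Its two largest entries sum to $17/4+18/5=7.85$, whereas those of $x$ sum to $8$. Assumption 1 fails. ∎

## E. Proof of Theorem 4.2

**Proof of a.** Under (3), the topological orderings are exactly those whose sorted vector $y_\rho$ is lexicographically smallest. This set depends only on $P$. The two DAGs therefore share a topological ordering, and Step 2 of Appendix B applies. ∎

**Proof of b.** If $\rho$ is not topological, the sorted vectors $x$ and $y_\rho$ differ. At the first index $m$ where they do, the $m$th partial-sum inequality forces $x_{[m]}<(y_\rho)_{[m]}$. ∎

**Proof of c.** For each $j$, some topological ordering lists $\mathrm{Nd}(j)$, then $j$, then $\mathrm{De}(j)$. The hypothesis therefore gives

$$v(k\mid\mathrm{Nd}(j))>\sigma_j^2\qquad\text{for all }k\in\mathrm{De}(j).\tag{4}$$

Fix a non-topological ordering $\rho$. Let $S_j$ be the set of nodes before $j$, and put

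$$z_j=v(j\mid S_j),\qquad D=\{j:z_j\ne\sigma_j^2\}.$$

The vector $z$ is a rearrangement of $y_\rho$. As in the proof of Proposition 3.2(a), the earliest node that precedes one of its parents lies in $D$, so $D$ is nonempty.

We claim that for each $j\in D$ there is a $k\in D$ with $z_k>\sigma_j^2$. If $z_j>\sigma_j^2$, take $k=j$. Otherwise $z_j<\sigma_j^2$, and (2) shows that some descendant of $j$ comes before $j$. Let $k$ be the earliest one. Then

$$S_k\subseteq\mathrm{Nd}(j)\subseteq\mathrm{Nd}(k).$$

Monotonicity of $v$ and (4) give $z_k>\sigma_j^2$. Moreover, $k$ has a parent in $\{j\}\cup\mathrm{De}(j)$, and this parent is not in $S_k$. So (2) is strict at $k$, and $k\in D$. This proves the claim.

It follows that $M=\max_{k\in D}z_k$ exceeds $\max_{j\in D}\sigma_j^2$. Since $x$ and $z$ agree outside $D$, they have the same entries above $M$, counted with multiplicity, and $z$ has more entries equal to $M$. Hence $x<_{\mathrm{lex}}y_\rho$. ∎

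*Remark.* One topological ordering does not suffice in part (c). Take Gaussian errors with $x=(4,1,1)$, and put $X_1=\varepsilon_1$, $X_2=\varepsilon_2$ and $X_3=\frac12X_1+2X_2+\varepsilon_3$. Assumption 2(a) holds along $(1,2,3)$, since $\operatorname{var}(X_3)=6>4$ and $v(3\mid\{1\})=5>1$. However, $y_{(2,3,1)}=(1,2,2)<_{\mathrm{lex}}x$.
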